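\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{On the Characteristic Dependence of Fractional Linear Solutions of Multiple-Unicast Networks:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das and Rai proved that, given a positive rational number $\frac{k}{n}$ and a finite or co-finite set of primes, some multiple-unicast network has a rate $\frac{k}{n}$ fractional linear solution over exactly those finite fields whose characteristic lies in the set. In this paper we give a short, self-contained proof of their theorem. Our networks are multiple-unicast from the start, so no conversion gadget is needed. The finite and the co-finite case follow from one identity, obtained by choosing the messages so that all bottleneck edges but one carry zero.
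\end{abstract}

\section{Introduction}
Network coding, introduced by Ahlswede \textit{et al.} \cite{ahlswede}, lets the nodes of a network combine the data they receive. For a multicast network, linear codes attain the capacity over every sufficiently large finite field \cite{li}, so no characteristic is better than another.

With general demands the characteristic matters. The Fano network is vector linearly solvable only in characteristic two, and the non-Fano network only in odd characteristic \cite{insuff,matroid}. Every finite or co-finite set of primes occurs as the set of characteristics in which some network is linearly solvable. This was shown for scalar codes in \cite{poly}, and for vector codes by Rai and Dey \cite{rai}, who built sum-networks and converted them into multiple-unicast networks. Other rate $1$ examples are the generalized Fano and non-Fano networks \cite{gf} and the networks of Connelly and Zeger \cite{cz}. The latter were recently given a unified analysis by Pe\~na-Macias and Saenz Lesmes \cite{ps}. In the examples of \cite{gf,cz,ps} some message is demanded more than once, and a reduction such as that of Dougherty and Zeger \cite{non} is needed to make them multiple-unicast.

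Das and Rai \cite{dr} (see also \cite{dr2}) extended the result for multiple-unicast networks to every positive rational rate $\frac{k}{n}$. They analyse two networks of rate $\frac{1}{n}$, each by elimination in its own system of block matrix equations. They then remove the repeated demands with a modified form of the gadget of \cite{non}, and join $k$ copies of the result.

In this paper we prove the same theorem without the eliminations and without the gadget. For each integer $q\geq 1$ we define two networks with $q+2$ source--terminal pairs and $q+2$ bottleneck edges. We feed them messages for which all bottlenecks but one carry zero. The vector $y_0$ on the remaining bottleneck then satisfies
\[
A_0x_0+qy_0=0,
\]
where $A_0x_0$ is the contribution of one distinguished message to $y_0$. In the first network $A_0=0$, and this forces $q=0$ in the field. In the second $A_0$ is invertible, and this forces $q\neq 0$. The passage from rate $1$ to rate $\frac{k}{n}$ is a regrouping of symbols, done once at the end. The proof rests on two facts of linear algebra: a linear map into a space of smaller dimension has a non-zero kernel, and a left inverse of a square matrix is also a right inverse.

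Several ingredients come from earlier work, the closest being \cite{cz}. If the distinguished pair is deleted and the edges are reversed, each of our networks becomes the building block $B(q)$ of \cite{cz}. Our first network is the reverse of their network $\mathcal{N}_2(q,1)$, also called the Char-$q$ network, with one bottleneck and one receiver deleted. Our second network uses a fresh message in place of a repeated demand, which is also the idea behind the gadget of \cite{non}. Deducing invertibility from a decoding equation is standard \cite{rai,cz,dr}, and a relation similar to our identity handles both cases at once in \cite[Lemma~11]{ps}, within the derivation of a linear rank inequality. Using $n$ times as many sources and $k$ times as many edges to reach rate $\frac{k}{n}$ is taken from \cite{ach,dr}. Our contribution is the choice of networks that need no conversion, together with their short analysis. No result of these papers is used in the proof.

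Section~\ref{sec2} fixes the definitions. Section~\ref{sec3} treats rate $1$, and Section~\ref{sec4} deduces the theorem for rate $\frac{k}{n}$. Section~\ref{sec5} contains closing remarks.

\section{Preliminaries}\label{sec2}
A \emph{network} is a finite directed acyclic graph with designated sources, which have no incoming edges, and terminals, which have no outgoing edges. It is \emph{multiple-unicast} if the sources and terminals form disjoint pairs $(s_i,t_i)$, where $s_i$ generates a single message $x_i$ and $t_i$ demands $x_i$ and nothing else.

Let $\F$ be a finite field. In a $(k,n)$ \emph{fractional linear code} over $\F$, the messages are arbitrary vectors of $\F^k$ and every edge carries a vector of $\F^n$. An edge leaving a source carries a linear function of the message of that source. Any other edge carries a linear function of the vectors entering its tail. A choice of values for all the messages is called an \emph{input}. The code is a $(k,n)$ \emph{linear solution} if each terminal has a linear function of its incoming vectors that equals its demanded message for every input. A \emph{rate $\frac{k}{n}$ fractional linear solution} is a $(dk,dn)$ linear solution for some positive integer $d$.

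We allow parallel edges for convenience. They can be removed by placing a new node in the middle of each edge. This does not affect the existence of a $(k,n)$ linear solution: the new node can simply forward, and any linear map it applies can instead be applied at the next node.

\section{Multiple-unicast networks with a rate $1$ linear solution exactly in a prescribed finite/co-finite set of characteristics}\label{sec3}
Fix an integer $q\geq 1$. We define two multiple-unicast networks $\M_1$ and $\M_2$ on the same nodes. For $0\leq i\leq q+1$ there are a source $s_i$ with message $x_i$, a terminal $t_i$ demanding $x_i$, and two intermediate nodes joined by a \emph{bottleneck} edge $(u_i,v_i)$. For $1\leq i\leq q+1$, both networks have the edges
\begin{enumerate}
\item $(s_0,u_i)$, $(s_i,u_i)$ and $(s_i,u_0)$;
\item $(v_j,t_i)$ for $0\leq j\leq q+1$, $j\neq i$.
\end{enumerate}
The remaining edges are
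\begin{enumerate}
\setcounter{enumi}{2}
\item in $\M_1$ only: $(v_j,t_0)$ for $0\leq j\leq q+1$;
\item in $\M_2$ only: $(s_0,u_0)$, $(v_0,t_0)$, and $(s_j,t_0)$ for $1\leq j\leq q+1$.
\end{enumerate}

Consider an $(l,l)$ linear code on either network, and let $y_i\in\F^l$ be the vector on $(u_i,v_i)$. For $i\geq 1$ the vector $y_i$ is a linear function of $x_0$ and $x_i$ alone, while
\begin{equation}
y_0=A_0x_0+A_1x_1+\cdots+A_{q+1}x_{q+1}\label{y0}
\end{equation}
for some $l\times l$ matrices $A_i$. Call an input \emph{silent} if it gives $y_1=\cdots=y_{q+1}=0$. These are $(q+1)l$ homogeneous linear equations in $(q+2)l$ unknowns, so \emph{a non-zero silent input exists}.

\begin{lemma}\label{key}
In any $(l,l)$ linear solution of $\M_1$ or $\M_2$, the matrices $A_1,\ldots,A_{q+1}$ are invertible, and every silent input satisfies
\begin{gather}
A_1x_1=\cdots=A_{q+1}x_{q+1}=y_0,\label{equal}\\
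A_0x_0+qy_0=0.\label{identity}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Let $1\leq i\leq q+1$. The terminal $t_i$ computes $x_i$ as a linear function of the vectors $y_j$ with $j\neq i$. Let $B_i$ be the $l\times l$ matrix that multiplies $y_0$ in this function. Then
\begin{equation}
x_i=B_iy_0\quad\text{if } y_j=0\text{ for all } j\notin\{0,i\}.\label{decode}
\end{equation}
First apply (\ref{decode}) to the inputs in which all messages other than $x_i$ are zero. This gives $B_iA_i=I$, and hence $A_iB_i=I$. Next apply it to a silent input. This gives $A_ix_i=A_iB_iy_0=y_0$, which proves (\ref{equal}). Equation (\ref{y0}) now reads $y_0=A_0x_0+(q+1)y_0$, which is (\ref{identity}).
\end{IEEEproof}

Whenever either network is solvable, we shall solve it with the code
\begin{equation}
y_0=qx_0+\sum_{j=1}^{q+1}x_j,\qquad y_i=x_0+x_i\quad(i\geq 1),\label{code}
\end{equation}
in which each $s_i$ sends $x_i$, and each $v_i$ sends $y_i$, on all its outgoing edges. Under this code, for $i\geq 1$, the terminal $t_i$ obtains $x_i$ by subtracting from $y_0$ the other $q$ vectors it receives. It will therefore be enough to check that $u_0$ can form $y_0$ and that $t_0$ can decode.

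\subsection{Network for a finite set of primes}
\begin{lemma}\label{finite}
For every $l\geq 1$, the network $\M_1$ has an $(l,l)$ linear solution over $\F$ if and only if $q=0$ in $\F$.
\end{lemma}
\begin{IEEEproof}
Take a solution and a non-zero silent input. Then $y_0\neq 0$, since otherwise every terminal would receive only zeros and would decode zero. There is no path from $s_0$ to $u_0$, so $A_0=0$, and (\ref{identity}) gives $qy_0=0$. Hence $q=0$ in $\F$.

Conversely, let $q=0$ in $\F$. Then $y_0$ in (\ref{code}) does not involve $x_0$, so $u_0$ can form it. The terminal $t_0$ computes $y_1+\cdots+y_{q+1}-y_0=x_0$.
\end{IEEEproof}

\subsection{Network for a co-finite set of primes}
\begin{lemma}\label{cofinite}
For every $l\geq 1$, the network $\M_2$ has an $(l,l)$ linear solution over $\F$ if and only if $q\neq 0$ in $\F$.
\end{lemma}
\begin{IEEEproof}
Suppose that there is a solution and that $q=0$ in $\F$. When all messages other than $x_0$ are zero, $t_0$ recovers $x_0$ from $y_0=A_0x_0$ alone, so $A_0$ is invertible. Take a non-zero silent input. By (\ref{identity}) it has $x_0=0$, so $x_i\neq 0$ for some $i\geq 1$. Since $q+1\geq 2$, we can choose an index $j\notin\{0,i\}$. Reset $x_j$ to zero. The input remains silent: among $y_1,\ldots,y_{q+1}$ only $y_j$ can depend on $x_j$, and $y_j$ is a linear function of $x_0$ and $x_j$, which are now both zero. But $A_ix_i\neq 0=A_jx_j$ for the new input, contradicting (\ref{equal}).

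Conversely, let $q\neq 0$ in $\F$. The node $u_0$ receives every message, so it can form $y_0$ in (\ref{code}). The terminal $t_0$ computes $q^{-1}(y_0-x_1-\cdots-x_{q+1})=x_0$.
\end{IEEEproof}

\section{Multiple-unicast networks with a rate $\frac{k}{n}$ linear solution exactly in a prescribed finite/co-finite set of characteristics}\label{sec4}
Let $\M$ be a multiple-unicast network, and let $k$ and $n$ be positive integers. We build a multiple-unicast network $\M'$ in two steps.
\begin{enumerate}
\item For each pair $(s_i,t_i)$ and each $1\leq j\leq n$, add a new source--terminal pair $(s_{ij},t_{ij})$ with message $x_{ij}$, and add the edges $(s_{ij},s_i)$ and $(t_i,t_{ij})$. The nodes $s_i$ and $t_i$ become intermediate nodes.
\item Replace every edge, old or new, by a \emph{bundle} of $k$ parallel edges.
\end{enumerate}

\begin{lemma}\label{scale}
For every $d\geq 1$, the network $\M'$ has a $(dk,dn)$ linear solution over $\F$ if and only if $\M$ has a $(dkn,dkn)$ linear solution over $\F$.
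\end{lemma}
\begin{IEEEproof}
In a $(dk,dn)$ code on $\M'$ each bundle carries $dkn$ symbols, and each concatenation $x_i=(x_{i1},\ldots,x_{in})$ also consists of $dkn$ symbols.

Given a solution of $\M'$, take $x_i$ as the message of $s_i$ in $\M$, and let each edge of $\M$ carry the contents of its bundle. This is a linear code on $\M$, because everything leaving $s_i$ in $\M'$ is a linear function of $x_i$. Since $t_{ij}$ receives only from $t_i$, each $x_{ij}$ is a linear function of the vectors entering $t_i$. Hence $t_i$ can decode $x_i$.

Conversely, suppose that a solution of $\M$ is given. Let $s_{ij}$ send its $dk$ symbols, padded with zeros, along its bundle to $s_i$. Run the solution of $\M$ with bundles in place of edges. Then $t_i$ recovers $x_i$ and passes $x_{ij}$, padded with zeros, to $t_{ij}$.
\end{IEEEproof}

\begin{theorem}[Das and Rai \cite{dr}]\label{main}
Let $k$ and $n$ be positive integers, and let $P$ be a finite or co-finite set of primes. There is a multiple-unicast network that has a rate $\frac{k}{n}$ fractional linear solution over a finite field $\F$ if and only if $\operatorname{char}\F\in P$. More precisely, it has a $(dk,dn)$ linear solution for every $d\geq 1$ when $\operatorname{char}\F\in P$, and for no $d\geq 1$ otherwise.
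\end{theorem}
\begin{IEEEproof}
If $P$ is finite, let $q$ be the product of the primes in $P$ and put $\M=\M_1$. If $P$ is co-finite, let $q$ be the product of the primes outside $P$ and put $\M=\M_2$. An empty product gives $q=1$, which is allowed. We have $q=0$ in $\F$ exactly when $\operatorname{char}\F$ divides $q$. So, by Lemma~\ref{finite} or Lemma~\ref{cofinite}, for each $d\geq 1$ the network $\M$ has a $(dkn,dkn)$ linear solution if and only if $\operatorname{char}\F\in P$. By Lemma~\ref{scale}, $\M'$ is the required network.
\end{IEEEproof}

\section{Conclusion}\label{sec5}
We have given a direct proof of the theorem of Das and Rai for every positive rational rate and every finite or co-finite set of primes, including the empty set and the set of all primes. The networks are explicit and have $n(q+2)$ source--terminal pairs. In both cases the obstruction is the identity (\ref{identity}) and the solution is the code (\ref{code}). Like the original theorem, Theorem~\ref{main} concerns solutions of rate exactly $\frac{k}{n}$. For bounds on the linear capacity of related networks in the excluded characteristics, see \cite{cz,dr2,ps}.

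\end{document}
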